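# Learning pure Nash equilibria of generic games under arbitrary clocks and bounded backlog

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in the delayed, asynchronous repeated game of Pal and La, where each agent monitors only the payoffs of its own actions. Their convergence theorem needs light-tailed delays. We give a parameter-free rule that needs no restriction on the lengths of the delays or on the relative speeds of the agents. It converges to a pure-strategy Nash equilibrium *with probability one* in every generic finite game that has one. We require that delays are finite, order-preserving and independent of the agents' randomization, and that the *number* of actions in transit is bounded by an unknown constant. Measured in asynchronous rounds, convergence is geometric, uniformly over schedules with a given bound. The result covers every i.i.d. delay law allowed by the order-preserving model, with no moment condition. We also prove that no rule has this guarantee in all games that are only assumed to be interdependent and to have a pure equilibrium.

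## 1 Introduction

We consider agents that control interacting subsystems and revise their actions on their own clocks, using delayed payoff information. The goal is to reach a pure-strategy Nash equilibrium (PSNE) without a coordinator and without messages.

Pal and La [15] introduced a model of such systems and a two-state rule, RSEM, that converges almost surely in interdependent games with a PSNE. Their proof uses a light-tail assumption: at any moment, all agents have a fixed chance of acting within a fixed time. A designer usually cannot certify such a condition. We ask whether equilibrium can be learned when the clocks are arbitrary.

The obstacle is that a fast agent, or a fast group, cannot tell slow agents from agents that have converged. It settles against their frozen actions, so its exploration is over before they look. If groups take turns being fast, randomized search degenerates into a cycle of best replies. A timeout does not help, since the others may be slower than the timeout.

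Our rule measures time by what an agent has *seen*. The agent keeps a checklist of payoff vectors. It guesses an equilibrium only after all the vectors it knows have appeared again. It may abandon the guess only after more than half of them have appeared again. It needs no clock, identifier or observation of actions, and it does not know the number of agents.

Our results concern finite, order-preserving delays that are independent of the agents' random draws. The *backlog*, defined in Section 4, counts the updates of one agent that have not yet reached another.

1. Suppose that the game has a PSNE and that different profiles of the other agents give different payoff vectors, which is the generic case. Then the rule converges almost surely under every schedule with bounded backlog. The number of rounds needed has a geometric tail that depends only on the size of the game and the backlog bound (Theorems 6.1 and 6.2).
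2. In these games the rule converges under the delay assumptions of [15], and for i.i.d. delays the light-tail assumption can be deleted (Corollary 6.3).
3. Every rule that settles on a best reply under constant feedback, including RSEM, fails in some generic game with zero backlog (Proposition 6.4).
4. No rule, whatever its memory, has the almost sure guarantee of item 1 in all interdependent games with a PSNE (Theorem 6.5).

Section 2 reviews earlier work. Sections 3 and 4 set up the game and the delays. Section 5 gives the rule and Section 6 the results. Proofs are in the appendices.

## 2 Related Literature

For synchronous play with observed actions, Hart and Mas-Colell [8] show that a randomized uncoupled rule with two periods of recall finds a PSNE whenever one exists. Babichenko [2] shows that finite-memory rules that see only realized payoffs cannot do so in all generic games. Trial-and-error learning [17] obtains equilibrium play most of the time in interdependent games. Pal and La [15], the closest work to ours, use payoff vectors to obtain almost sure convergence under light-tailed delays. We take our model from them. Storing a benchmark and testing a random guess are ideas from [7, 17].

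Convergence without bounds on relative speeds is the *totally asynchronous* setting of Bertsekas and Tsitsiklis [3], where it is usually derived from contraction or monotonicity. For games, Nisan, Schapira and Zohar [14] and Engelberg et al. [4] study when best-reply dynamics converge asynchronously. Jaggard et al. [11] prove that deterministic, self-independent dynamics with bounded recall can oscillate whenever they have two limit states. Istrate, Marathe and Ravi [10] analyze particular randomized dynamics under adversarial schedulers.

Other results use special payoff structure or have a different objective. Yongacoglu, Arslan and Yüksel [16] obtain equilibrium play with high probability in weakly acyclic games without synchronized revisions, building on a suggestion in [13]. Unbounded delays are treated in [9, 18] for continuous games with stability or concavity conditions. Esposito et al. [5] study regret under arbitrary delays. None of these works gives convergence in general finite games with unrestricted relative speeds.

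Our impossibility proof replays a history of one system inside another. This method is standard in distributed computing [1, 6, 12].

## 3 Learning in games

**A. Finite stage game.** The agents are $\mathcal P=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite action set $\mathcal A_i$ with at least two elements, and a payoff function $U_i$ on $\mathcal A=\prod_j\mathcal A_j$. Its *payoff vector* at $\mathbf a_{-i}\in\mathcal A_{-i}$ is
$$\mathbf I_i(\mathbf a_{-i})=\big(U_i(a_i,\mathbf a_{-i});\ a_i\in\mathcal A_i\big).$$
A profile $\mathbf a$ is a PSNE if each $a_i$ maximizes $\mathbf I_i(\mathbf a_{-i})$.

The game is *interdependent* if, at every profile, every nonempty proper set of agents can change the payoff of some agent outside it by changing its own actions.

**B. Repeated play.** A *rule* maps an agent's history of payoff vectors and own actions to a distribution over its next action. All agents use the same rule and randomize independently. Play *converges* if there are a finite time $T^*$ and a PSNE $\mathbf a^\star$ such that the adopted profile is $\mathbf a^\star$ at all times $t\ge T^*$. We take $T^*$ minimal, and set $T^*=\infty$ if play does not converge.

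## 4 System model

We use the model of [15]. Agent $i$ adopts its $k$th action at the integer time $T^i_k$, with $T^i_1=1$. At time $R^i_k=T^i_k+X^i_k$, system $i$ generates the payoff vector for the actions then in effect there. The agent receives it at $T^i_{k+1}=R^i_k+Y^i_k$ and uses it to choose its next action. The $k$th action takes effect at system $j\ne i$ at time $R^{i,j}_k=T^i_k+V^{i,j}_k$.

Here $X^i_k,V^{i,j}_k\ge0$ and $Y^i_k\ge1$ are integers, and we write $W^i_k=X^i_k+Y^i_k$. The first actions are arbitrary. So are the *initial conditions*, which are the actions in effect at each system before the first actions arrive. Throughout, the delays are independent of the agents' random draws.

The assumptions of [15] are the following.

- **A1.** The delay sequences of different agents are independent.
- **A2.** All delays are finite almost surely.
- **A3.** Almost surely, $R^{i,j}_k<R^{i,j}_{k+1}$ for all $k$ and $i\ne j$.
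- **A4.** There are $\eta>0$ and an integer $\Delta$ such that, for all $i$, $k\geq 1$ and $\tau\ge0$,
$$\mathbf P\big[W^i_{k+1}\le\Delta+\tau,\ V^{i,j}_{k+1}\le\Delta+\tau\ \ \forall j\ne i\ \big|\ W^i_{k+1}\ge\tau,\ \mathcal F^i_k\big]\ge\eta,$$
where $\mathcal F^i_k$ is generated by the delays of the first $k$ actions of $i$.

We always assume A2 and A3. We use A1 and A4 only where stated.

**Schedules.** Action $k+1$ of agent $i$ depends only on its private draws and the vectors generated up to $R^i_k$. We therefore regard it as chosen at time $R^i_k$, and call this event an *update* of $i$. We list all updates in time order, breaking ties by agent index. An agent's initial condition and first action count as two fictitious updates that precede all real ones.

An update $u$ of $i$ *reads*, for each $j\ne i$, the update $\rho_j(u)$ of $j$ whose action is then in effect at system $i$. This update precedes $u$. By A3, it moves only forward as $u$ runs through the updates of $i$. The list of updates, together with the maps $\rho_j$, is the *schedule*.

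The *backlog* of $u$ is the largest number, over $j\ne i$, of updates of $j$ lying strictly between $\rho_j(u)$ and $u$.

We cut the real updates into *rounds*. A round ends as soon as every agent has updated in it. Let $t_r$ be the time at which round $r$ ends. One agent may update arbitrarily many times in a round.

We replace A1 and A4 by the following condition.

- **A5.** Almost surely there is a finite $B$ such that, for every $L$, there are infinitely many disjoint blocks of $L$ consecutive rounds in which all backlogs are at most $B$.

In particular A5 holds if the backlog is bounded. A sufficient condition is that, for some $b$,
$$R^{i,j}_k\le T^i_{k+b}\quad\text{for all }k\text{ and }i\ne j. \tag{1}$$
Indeed, an update of $j$ preceded by $m>b$ real updates of $i$ occurs no earlier than $T^i_m$. By then action $m-b$, chosen at update $m-b-1$, has arrived. So every backlog is at most $b+1$. Condition (1) places no restriction on $X^i_k$ or $Y^i_k$.

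## 5 Proposed Algorithm

We call the rule *Checklist Experimentation with Monitoring* (CEM). Agent $i$ stores:

- the set $K_i$ of all payoff vectors it has received;
- a *checklist* $Q_i\subseteq K_i$;
- possibly a *target* $(\mathbf I',b)$, where $\mathbf I'\in K_i$ and the action $b$ maximizes $\mathbf I'$.

Initially both sets are empty and there is no target. On receiving a vector $\mathbf I$, the agent first updates its state and then selects an action.

### 5.1 Action updates

**Action Selection Rule.**

1. If the agent has a target $(\mathbf I',b)$ with $\mathbf I'=\mathbf I$, it plays $b$.
2. Otherwise it plays a uniformly random action.

Thus an agent that does not see its target keeps exploring, however long its feedback stays constant.

### 5.2 State dynamics

**State Update Rule.** Add $\mathbf I$ to $K_i$ and to $Q_i$. Then carry out at most one of the following steps.

- **S1 (acquisition draw).** If there is no target and $Q_i=K_i$, empty $Q_i$. Choose uniformly among "no target" and all pairs $(\mathbf I',b)$ such that $\mathbf I'\in K_i$ and $b$ maximizes $\mathbf I'$.
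- **S2 (release draw).** If there is a target $(\mathbf I',b)$ with $\mathbf I'\ne\mathbf I$, and $|Q_i|>|K_i|/2$, empty $Q_i$. Drop the target with probability $1/2$.

The threshold one half serves two purposes. While some other agent is frozen, agent $i$ can encounter at most half of $\mathcal A_{-i}$. On the other hand, when the targets do not fit together, some agent holding a target can encounter strictly more than half (Lemma D.2).

## 6 Main results

**Assumption 1.** For every $i$, the map $\mathbf a_{-i}\mapsto\mathbf I_i(\mathbf a_{-i})$ is one-to-one.

This holds for all games outside a finite union of proper linear subspaces. An agent is not told which profile produced a vector, or how many vectors exist. The assumption does exclude games in which some agent has no effect on another.

**Theorem 6.1.** *Suppose that the game has a PSNE and satisfies Assumption 1, and that A2, A3 and A5 hold. Then play under CEM converges to a PSNE with probability one.*

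**Theorem 6.2.** *For such a game and every $B$, there are $\kappa<\infty$ and $\lambda\in(0,1)$, depending only on $|\mathcal A|$ and $B$, such that under every fixed schedule with all backlogs at most $B$,*
$$\mathbf P[T^*>t_r]\le\kappa\lambda^r\qquad\text{for all }r\ge1.$$

Both theorems are proved in Appendices A to D. The proofs use only that an observation identifies $\mathbf a_{-i}$ and reveals the best replies to it. Hence, if agents observe the delayed actions and know their own payoff functions, both theorems hold in *every* finite game with a PSNE, with profiles stored in place of vectors. This covers every fixed fair activation schedule in the model of [11], where the backlog is at most one.

**Corollary 6.3.** *Suppose that the game has a PSNE and satisfies Assumption 1, and that A2 and A3 hold. Then CEM converges with probability one in each of the following cases.*

*(i) For each $i$, the vectors $(X^i_k,Y^i_k,(V^{i,j}_k)_{j\ne i})$, $k\ge1$, are i.i.d. Their law may depend on $i$ and is otherwise unrestricted.*

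*(ii) A1 and A4 hold.*

*In case (i), if A1 holds and $\mathbf E W^i_1<\infty$ for all $i$, then $\mathbf E T^*<\infty$.*

The proof is in Appendix E.

The next result explains why CEM keeps exploring under constant feedback. Call a rule *settling* if, after any history, an agent whose payoff vector stays constant almost surely plays only best replies from some point on. RSEM is settling.

**Proposition 6.4.** *There is a three-agent game that has a PSNE and satisfies Assumption 1, with the following property. For every settling rule and every $\varepsilon>0$, there are first actions and a deterministic schedule with zero backlog under which play converges with probability at most $\varepsilon$.*

Finally, Assumption 1 cannot be replaced by interdependence.

**Theorem 6.5.** *Consider any rule, even one with unbounded memory and access to a common clock. There are an interdependent game with two actions per agent and a PSNE, initial conditions and first actions, and deterministic delays satisfying A2 and A3 with bounded backlog, under which play fails to converge with positive probability.*

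These two results are proved in Appendix F.

## 7 Conclusion

In generic games with a PSNE, a bound on the number of actions in transit is enough for learning. The agents need not know the bound, and the lengths of the delays play no role. Interdependence alone does not give this guarantee.

CEM stores up to $|\mathcal A_{-i}|$ vectors, more than RSEM, and the constants in our proof are very large. We leave open their optimal size, games with generic payoffs on a sparse interaction graph, and delays that react to the play.

## A Proof of Theorems 6.1 and 6.2

Fix the schedule and $B$, and put $\beta=B+1$. In Appendices A to D, "time" means position in the schedule. A *constant* depends only on $|\mathcal A|$ and $B$; note that $n\le\log_2|\mathcal A|$.

By Assumption 1 we identify payoff vectors with profiles, so that $K_i\subseteq\mathcal A_{-i}$. A target becomes a profile $\theta^i\in\mathcal A$, where $\theta^i_{-i}\in K_i$ and $\theta^i_i$ is a best reply to it.

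A *discovery* is an update at which some $K_i$ grows. There are at most $n|\mathcal A|$ discoveries. The agents are *locked at $\mathbf z$* if they all have target $\mathbf z$ and each agent $j$ chose $z_j$ at its last $\beta$ updates. Such a $\mathbf z$ is a PSNE.

A *window* is a block of consecutive rounds, not containing the first round, in which all backlogs are at most $B$. Given the history at the start of a window, let
$$C_i=\{i\}\cup\{j\ne i:\ \text{two elements of }K_i\text{ differ in coordinate }j\}.$$
Until the next discovery, agent $i$ sees one fixed action of each agent outside $C_i$.

Call a window *successful* if it contains a discovery, or if the agents are locked at some time in it before its last round.

**Lemma A.1.** *There are constants $L$ and $c>0$ such that, given any history with $C_i\ne\mathcal P$ for some $i$, a window of at least $L$ rounds is successful with probability at least $c$.*

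**Lemma A.2.** *The same holds given any history with $C_i=\mathcal P$ for all $i$.*

We now deduce the theorems. Suppose that the agents are locked at $\mathbf z$ before the last round of a window. Each later update in the window reads, from every other agent, one of its last $\beta$ updates at the time of locking or a more recent one. Every agent updates in the last round, so by A3 this remains true after the window. By induction, every later update sees its target, makes no draw that changes it, and chooses its coordinate of $\mathbf z$. By the end of the window all agents have adopted these actions, so play has converged.

Take $L$ and $c$ that work for both lemmas, and consider $m$ disjoint windows of $L$ rounds. If play has not converged by the end of the last one, at most $n|\mathcal A|$ of them were successful. This has probability at most
$$\mathbf P\big[\mathrm{Bin}(m,c)\le n|\mathcal A|\big],$$
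which decays geometrically in $m$. Taking $m=\lfloor(r-1)/L\rfloor$ proves Theorem 6.2. Conditioning on the delays and using A5 proves Theorem 6.1. ∎

## B Tools for the proofs of the lemmas

Fix a window and the history before it. We stop the process at the first discovery, so the sets $K_i$ and $C_i$ stay fixed.

We let the agent draw a uniform action $\xi_u$ at every update $u$, after updating its state. Call $u$ *free* if case 2 of the Action Selection Rule applies, so that $\xi_u$ is played. Whether $u$ is free is known before $\xi_u$ is drawn.

**Local rounds.** For nonempty $C\subseteq\mathcal P$, a *$C$-round* is an interval containing an update of every member of $C$ and exactly one update of some member. Cutting greedily from any point, forward or backward, produces consecutive $C$-rounds. The first $m$ of them extend at most $m$ rounds beyond the round in which the cutting starts. The backlog bound gives the following fact.

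**(R)** If $u$ lies in the $r$th of a sequence of consecutive $C$-rounds, $r>\beta$, and $j\in C$ is not the owner of $u$, then $\rho_j(u)$ lies in $C$-round $r-\beta$ or later.

**Lemma B.1.** *Suppose that $j\in C_i$ updates at most $m$ times in an interval of the window. Then $i$ makes at most $m+\beta$ acquisition draws in that interval. If $K_i=\mathcal A_{-i}$, the same bound holds for its release draws. In particular, each bound is $1+\beta$ per $C_i$-round.*

*Proof.* The case $j=i$ is clear. Otherwise, $i$ reads at most $m+\beta$ different updates of $j$ in the interval, and it reads them in order. From one acquisition draw to the next, its checklist grows from empty to $K_i$. So it sees two actions of $j$, and must advance to a new update of $j$. The same holds from one release draw to the next if $K_i=\mathcal A_{-i}$, because at most half of $\mathcal A_{-i}$ has a given $j$th coordinate. ∎

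**Steering.** A *steering* prescribes the outcomes of at most a constant number $N$ of draws. Which draws are prescribed, and their values, may depend on the whole schedule and on the past of the process. Every possible outcome of every draw has probability at least $q=1/(|\mathcal A|+1)$. Comparing probabilities path by path, the law $\mathbf P'$ of the steered process satisfies
$$\mathbf P[E]\ge q^N\,\mathbf P'[E]\quad\text{for every event }E. \tag{2}$$
A window may contain arbitrarily many updates, so we cannot prescribe all its draws.

**Lemma B.2.** *Let an update $u$ of $i$ read an update $w$ of $j$, both in the window, and suppose that $w$ is free. There is a steering, starting with $\xi_w$, under which $u$ is free or a discovery occurs. If $j\notin C_i$, a discovery occurs. Apart from $\xi_w$, the steering only sets acquisition draws of $i$ to "no target".*

*Proof.* If $j\notin C_i$, choose $\xi_w$ different from the only action of $j$ that appears in $K_i$.

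If $j\in C_i$, choose $\xi_w\ne\theta^i_j$ in case $i$ currently has a target. Set all acquisition draws of $i$ in $(w,u]$ to "no target". Agent $j$ updates at most $B$ times in this interval, so Lemma B.1 bounds their number. At $u$, agent $i$ has either no target or its old target, which disagrees with the action it reads from $j$. ∎

Finally, call a set $C$ *consistent* at a given time if all its members have targets and $\theta^j_l=\theta^l_l$ for all $j,l\in C$.

## C Proof of Lemma A.1

The idea is that if a discovery is unlikely, then certain updates are unlikely to be free. This forces the targets to fit together.

It suffices to treat a window of $8\beta+4$ rounds. Let $\varepsilon$ be the probability of a discovery in it. Call an event *negligible* if its probability is at most a constant times $\varepsilon$. We use two consequences of (2).

- A negligible event remains negligible under any steering.
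- Suppose that, once an event $F$ is known to have occurred, a steering started at that time always leads into a negligible event. Then $F$ is negligible.

**Step 1: updates that are rarely free.** Choose $i_0$ and $j_0\notin C_{i_0}$. Let $u^*$ be an update of $i_0$ in round $6\beta+2$ of the window, and let $w^*=\rho_{j_0}(u^*)$. Put $w_{j_0}=w^*$ and $w_i=\rho_i(w^*)$ for $i\ne j_0$. Define
$$\mathcal W=\{w_i:i\in\mathcal P\}\cup\{\rho_j(w_i):j\ne i\}.$$
By (R), these updates lie in round $3\beta+2$ or later. None is later than $w^*$.

By Lemma B.2 applied to $u^*$, the event that $w^*$ is free is negligible. Two more applications of that lemma give the following.

**(a)** The event that some update in $\mathcal W$ is free is negligible.

**Step 2: noncentral agents.** Call $k$ *central* if $C_k\subseteq C_j$ for every $j\in C_k$.

**(b)** If $k$ is not central, the event that it lacks a target at some time between the start of the window and $w^*$ is negligible.

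To prove this, choose $j\in C_k$ and $l\in C_k\setminus C_j$. From the first time at which $k$ lacks a target, cut $2\beta+1$ consecutive $C_k$-rounds. They fit in the window. Set all acquisition draws of $k$ in them to "no target", which Lemma B.1 permits. All updates of $k$ in these rounds are then free.

Let $v$ be an update of $j$ in the last of these rounds, and let $w=\rho_l(v)$. If $l=k$, then $w$ is free by (R). Otherwise $\rho_k(w)$ is free by (R), and Lemma B.2 makes $w$ free or yields a discovery. Since $l\notin C_j$, Lemma B.2 applied to $v$ and $w$ then yields a discovery. This proves (b).

A target can change only by first being dropped. So, outside a negligible event, every noncentral agent keeps one target up to $w^*$.

**Step 3: central agents.** Let $k$ be central and put $C=C_k$. Every central $j\in C$ has $C_j=C$: indeed $k\in C\subseteq C_j$, and centrality of $j$ gives $C_j\subseteq C_k$.

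Let $u\in\mathcal W$ be an update of $k$. Cut $3\beta+1$ consecutive $C$-rounds backward, the last one ending with $u$. They lie in the window. Let $s_1$ be the start of the earliest of them and $s_2$ the end of the $\beta$th.

**(c)** Outside a negligible event, $C$ is consistent throughout $[s_1,s_2]$, and $k$ has the same target at $u$ as at $s_2$.

Suppose that $C$ is inconsistent at some time in $[s_1,s_2]$, and let $\sigma$ be the first such time. Set to "no target" all acquisition draws of central members of $C$ in $(\sigma,u]$. Lemma B.1 bounds their number. By (b), outside a negligible event the other members make no such draws. So up to $u$, every member has either its target from time $\sigma$ or none.

At time $\sigma$, either some $j\in C$ has no target, or $\theta^j_l\ne\theta^l_l$ for some $j,l\in C$. Let $w=u$ if $j=k$, and $w=\rho_j(u)$ otherwise. By (R), $w$ and the updates it reads from members of $C$ come after $s_2$.

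In the first case $w$ is free. In the second case, prescribe $\xi_{\rho_l(w)}=\theta^l_l$. Agent $l$ then chooses $\theta^l_l$ at that update, whether or not it is free, so again $w$ is free. If $w\ne u$, apply Lemma B.2. We arrive at a discovery or at the event that $u$ is free, and both are negligible. This proves the first part of (c).

If $k$ drops its target in $(s_2,u]$, set its later acquisition draws up to $u$ to "no target". This makes $u$ free, which proves the second part.

**Step 4: locking.** We treat three kinds of agents.

*Type 1: $k$ is not central.* By (b), outside a negligible event it has the same target at all its updates in $\mathcal W$.

*Type 2: $k$ is central and $C_k$ contains a noncentral agent $j$.* Outside a negligible event, (b) and (c) show that the target of $k$ at each of its updates in $\mathcal W$ agrees on $C_k$ with the fixed target of $j$. Its coordinates outside $C_k$ are constant on $K_k$. So $k$ also has the same target at all its updates in $\mathcal W$.

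*Type 3: $k$ and all members of $C_k$ are central.* These agents split into disjoint classes $C$, with $C_j=C$ for all $j\in C$.

We now define one steering.

For each class $C$ of type 3, take the earliest update in $\mathcal W$ by a member, with the corresponding times $s_1,s_2$. At the last $\beta$ updates of each member $j$ up to $s_2$, set $\xi$ to its current target action, if it has one. These updates lie in $[s_1,s_2]$. Outside the negligible event in (c), the targets in $C$ are constant and consistent on this interval. Until a discovery, members see fixed actions outside $C$. By induction, after $s_2$ they always see their targets and play their target actions.

For each agent $i$ of type 1 or 2, consider its last $\beta$ updates up to and including $w^*$. One of them is $w_i$. At these updates, let release draws keep the target, set acquisition draws to "no target", and set $\xi$ to the current target action, if any. If $w_i$ is not free, then $i$ holds one target throughout these updates and plays its target action at each.

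The prescriptions for different classes and agents concern different draws, so they are compatible. Under this steering, outside a negligible event, the following hold:

- no update in $\mathcal W$ is free;
- each agent $i$ has the same target $\theta^i$ at all its updates in $\mathcal W$ and at time $w^*$;
- each agent $i$ chose $\theta^i_i$ at its last $\beta$ updates up to $w^*$.

Since $w_i$ is not free, $\theta^i_j$ equals the action chosen at $\rho_j(w_i)$. Since that update is not free either, this action is $\theta^j_j$. So all targets coincide, and the agents are locked at time $w^*$.

By (2), locking has probability at least $q^N(1-\kappa_0\varepsilon)$ for some constants $N$ and $\kappa_0$. The window is therefore successful with probability at least $\min\{1/(2\kappa_0),\,q^N/2\}$. ∎

## D Proof of Lemma A.2

Given the current targets, call $\mathbf z\in\mathcal A$ *attainable* if the agents can be ordered so that each agent $j$ satisfies one of these conditions:

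- it has no target;
- $z_j=\theta^j_j$;
- $z_l\ne\theta^j_l$ for some agent $l$ earlier in the order.

Dropping a target preserves these conditions.

**Lemma D.1.** *Fix $i$, $\mathbf z$ and $n\beta+1$ consecutive rounds of the window. One can prescribe a constant number of the draws $\xi$ in these rounds so that, if $\mathbf z$ stays attainable with a fixed order, agent $i$ observes $\mathbf z_{-i}$.*

*Proof.* Take an update $u$ of $i$ in the last round. Consider all updates reached from $u$ by between $1$ and $n$ reading steps. By (R), they lie in the given rounds. At each of them, set $\xi$ to the owner's coordinate of $\mathbf z$.

We claim that if $j$ is $r$th in the order, then each of its updates reached in between $1$ and $n+1-r$ steps chooses $z_j$. This is immediate under the first two conditions. Under the third, induction on $r$ shows that the update reads $z_l$ from $l$, so it is free. The claim applies to all updates read by $u$. ∎

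We call this procedure *displaying* $\mathbf z$ to $i$.

**Lemma D.2.** *Suppose that some agent has a target and $\mathcal P$ is not consistent. Then there is an agent $i$ with a target such that $(\theta^i_i,\mathbf y)$ is attainable for more than half of the profiles $\mathbf y\in\mathcal A_{-i}$.*

*Proof.* If some agent has no target, let $i$ be any agent that has one. Otherwise choose $i$ and $j$ with $\theta^j_i\ne\theta^i_i$. Put $i$ first and set $z_i=\theta^i_i$.

Consider a partial assignment, with an order in which every assigned agent satisfies one of the three conditions. Call an unassigned agent *open* if it has no target or its target disagrees with an assigned coordinate. An open agent can be appended with any action. Every such partial assignment has at least one attainable completion: give each remaining agent its target action, if it has one.

By the choice of $i$, some agent is open at the start. We show, by induction on the number of unassigned agents, that whenever one is open, more than half of the completions are attainable.

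If all unassigned agents are open, all completions are attainable. Otherwise, append an open agent $j$; at least one agent remains unassigned. If every value of $z_j$ leaves some agent open, the induction hypothesis applies to each value.

In the remaining case, some value $x$ leaves no agent open. Then all the remaining agents have targets with $j$th coordinate $x$, so any other value of $z_j$ opens all of them. Every completion with $z_j\ne x$ is therefore attainable, and these are at least half of all completions. At least one completion with $z_j=x$ is attainable too. ∎

We now prove Lemma A.2. Since every $C_i=\mathcal P$, Lemma B.1 lets us prescribe all acquisition draws during a constant number of rounds. We steer in three phases, and stop at a discovery or when the agents are locked.

**Phase 1: remove all targets.** Set every acquisition draw to "no target". While some agent has a target, do the following.

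If $\mathcal P$ is consistent, prescribe the target actions at the last $\beta$ updates of each agent within the next $\beta$ rounds. Either some target is dropped or the agents become locked.

If $\mathcal P$ is not consistent, take $i$ from Lemma D.2, and let its next release draw drop the target. Display all the attainable profiles of that lemma to $i$, going through the list twice. If $i$ makes no release draw during the first pass, then afterwards
$$|Q_i|>|\mathcal A_{-i}|/2\ge|K_i|/2.$$
The list has at least two elements. So the second pass shows $i$ a vector different from its target, which triggers the draw.

After at most $n$ repetitions, no agent has a target.

**Phase 2: complete the sets $K_i$.** Continue to set acquisition draws to "no target". Every profile is attainable, so display every profile to every agent. If there is no discovery, then $K_i=\mathcal A_{-i}$ for all $i$.

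**Phase 3: install an equilibrium.** Fix a PSNE $\mathbf a^\star$. Let every acquisition draw select $\mathbf a^\star$, and let every release draw keep the target. Lemma B.1 now bounds both kinds of draws.

Treat the agents one at a time. If $i$ has no target, fix $z_i\ne a^\star_i$. As long as $i$ has no target, every profile $(z_i,\mathbf y)$ is attainable with $i$ first, because $z_i$ disagrees with every existing target. Display all these profiles to $i$. Its checklist fills by the end of the list, so it acquires $\mathbf a^\star$ by then.

When all targets equal $\mathbf a^\star$, prescribe $\mathbf a^\star$ at the last $\beta$ updates of each agent within the next $\beta$ rounds. The agents are then locked.

The three phases use a constant number of rounds and prescribed draws. Take $L$ larger than this number of rounds and apply (2). ∎

## E Proof of Corollary 6.3

**Case (i).** Fix $i\ne j$, and let $v$ be the smallest value in the support of $V^{i,j}_1$. By A3, $V^{i,j}_k<W^i_k+V^{i,j}_{k+1}$ almost surely. The variable $V^{i,j}_{k+1}$ is independent of $(W^i_k,V^{i,j}_k)$ and equals $v$ with positive probability. Hence $V^{i,j}_k<W^i_k+v$ almost surely, and
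$$R^{i,j}_k<T^i_{k+1}+v\le T^i_{k+1+v}.$$
So (1) holds, and Theorem 6.1 applies.

**Case (ii).** Let $k_i(t)=\max\{k:T^i_k<t\}$. Let $\mathcal H_t$ record, for every $i$, the index $k_i(t)$ and the delays of all actions with smaller index. Let $G_t$ be the event that, for every $i$, action $k_i(t)$ reaches all other systems and action $k_i(t)+1$ is adopted by time $t+\Delta$.

Put $D=\Delta+1$. Then $G_t$ is $\mathcal H_{t+D}$-measurable. Once all $k_i(t)\ge2$, A1 and A4 give $\mathbf P[G_t\mid\mathcal H_t]\ge\eta^n$. So almost surely the sequence $(G_{mD})_m$ contains infinitely many disjoint runs of successes of every length.

During such a run, each agent adopts an action in every interval $[mD,(m+1)D)$. It therefore updates in any two consecutive intervals. Moreover, an update in $[(m+1)D,(m+2)D)$ reads from $j$ an action with index at least $k_j(mD)$, so its backlog is at most $2D+1$. This gives A5.

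**Expected time.** Let $\sigma_0=1$. Let $\sigma_{r+1}$ be the first time by which every agent has adopted two actions after $\sigma_r$. Every agent updates in $(\sigma_r,\sigma_{r+1}]$, so $t_r\le\sigma_r$. For any $M>0$,
$$\sigma_{r+1}-\sigma_r\le2M+\sum_{i,k}\mathbf 1\{T^i_k\le\sigma_r\}\big[(W^i_k-M)^++(W^i_{k+1}-M)^+\big].$$
The event $\{T^i_k\le\sigma_r\}$ is determined by $W^i_1,\dots,W^i_{k-1}$ and the other agents' delays. It is thus independent of $W^i_k$ and $W^i_{k+1}$. For each $i$ it occurs for at most $\sigma_r$ indices $k$. Hence
$$\mathbf E\sigma_{r+1}\le(1+\delta)\,\mathbf E\sigma_r+2M,\qquad\delta=2\sum_i\mathbf E(W^i_1-M)^+.$$
Choose $M$ so that $(1+\delta)\lambda<1$. Theorem 6.2, applied conditionally on the delays, gives
$$\mathbf ET^*\le\mathbf E\sigma_1+\sum_{r\ge1}\kappa\lambda^r\,\mathbf E\sigma_{r+1}<\infty.\qquad∎$$

## F Proofs of Proposition 6.4 and Theorem 6.5

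All actions in this appendix are bits, and $\oplus$ is addition modulo 2. Updates occur only at the times $2^2,3^2,\dots$, called *slots*, and $Y^i_k=1$. Between two slots there is room to deliver all outstanding actions in order. We may therefore specify delays by saying who updates in each slot and which actions have been delivered.

Delivery is *prompt* if each action arrives before the next slot. If delivery is eventually prompt, the backlog is bounded. If it is always prompt and one agent updates per slot, the backlog is zero.

Both proofs use a ring of three bits $o_1,o_2,o_3$, with desired values
$$z_1=o_3\oplus1,\qquad z_2=o_1\oplus1,\qquad z_3=o_2. \tag{3}$$
The point $(1,0,0)$ satisfies $o_p=z_p$ for all $p$. Now start from $(0,0,0)$ and set $o_p$ to $z_p$ in the order $2,1,3,2,1,3,\dots$. The states are
$$000,\ 010,\ 110,\ 111,\ 101,\ 001,\ 000,\dots$$
Every step flips a bit, and each $z_p$ flips once between consecutive steps of $p$.

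### Proof of Proposition 6.4

Agent $p$ chooses $o_p$ and receives $\mathbf 1\{o_p=z_p\}+2o_{p+1}$, with indices modulo 3. Its payoff vector determines both other actions, and $(1,0,0)$ is a PSNE.

Start from $(0,0,0)$ with prompt delivery. Let the agents update alone in blocks of slots, in the order above. Only finitely many histories are possible before block $m$. So, for a settling rule, we can choose the length of that block so that it ends at a best reply with probability at least $1-\varepsilon2^{-m}$. With probability at least $1-\varepsilon$, play follows the cycle forever. ∎

### Proof of Theorem 6.5

Suppose that a rule converges almost surely in all the games and schedules of the theorem. We show that a *pair* of agents using it behaves like one settling agent.

A *copier* is an agent that receives payoff 1 if its action equals a bit determined by the others, and 0 otherwise. We call this bit its *signal*. Its payoff vector carries exactly the signal. A history below includes the update times, and has positive probability when its times and signals are fed to the rule.

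**Step 1.** *Let a copier $i$ have a finite history $h$ ending with action $\alpha$. Suppose that it next updates in every slot from a given slot on, always with signal $1-\alpha$. Then it almost surely switches its action eventually.*

Let $d$ be the number of changes in the signal sequence of $h$ followed by $1-\alpha$. Add $N=d+2$ helpers. Their common payoff is the number of helpers playing 1, plus $\mathbf 1\{a_i\ne\alpha\}$. The signal of $i$ is the parity of their actions, shifted so that it is $1-\alpha$ when they all play 1. This game is interdependent and has a PSNE.

The helpers have first action 1, update in every slot, and see each other promptly. At their systems the initial condition for $i$ is $\alpha$. We withhold the actions of $i$ until $h$ ends, deliver them all between two slots, and deliver promptly afterwards.

If $i$ follows $h$ and then stays at $\alpha$, the helpers see exactly the $N$-agent game whose common payoff is the number of ones. That game is interdependent, and all ones is its only PSNE. So for some time $t_0$, with positive probability they all play 1 from $t_0$ on.

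At system $i$, give $d$ helpers the initial condition 0 and the other two the initial condition 1. Deliver the first actions of those $d$ helpers one at a time, so as to produce the required signals. Withhold all other helper actions until both this sequence and time $t_0$ have passed. Then deliver them all between two slots, and deliver promptly afterwards.

Suppose that $i$ could stay at $\alpha$ forever with positive probability. Since the agents randomize independently, play would then remain at $(\alpha,1,\dots,1)$ with positive probability. This profile is not a PSNE, a contradiction.

**Step 2.** For $z\in\{0,1\}$, let $G_z$ be the game of two copiers in which each signal is the partner's action $\oplus\,z$. It is interdependent, and its PSNEs are the profiles of parity $z$.

In a joint history of two copiers, define the *credit* of an agent as the number of action switches its partner made in earlier slots, minus the number of changes in its own signal so far. Call the history *balanced* if each agent's credit is nonnegative at each of its updates.

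*After any balanced history, if the two agents update alternately in $G_z$ and see each other's current actions, they almost surely converge to a profile of parity $z$.*

Indeed, the history can be reproduced inside $G_z$ with positive probability. Choose the initial conditions to give each agent its first signal. Whenever its signal must change, deliver the partner's actions up to the next one that differs from the action in effect. Balance guarantees that this action has already been chosen. When the history ends, deliver everything, and continue with alternating updates and prompt delivery. This schedule is deterministic and has bounded backlog, so the claim follows from our hypothesis.

**Step 3.** Take six copiers in three pairs. Let $o_p$ be the parity of pair $p$, and define $z_p$ by (3). The signal of a member of pair $p$ is its partner's action $\oplus\,z_p$.

Any profile with parities $(1,0,0)$ is a PSNE. An agent's payoff changes whenever its partner alone, or one member of the preceding pair alone, switches. These influences form a strongly connected graph, so the game is interdependent.

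Start with all actions 0, and use prompt delivery. Activate the pairs in the order $2,1,3,2,1,3,\dots$. In an activation, one member, the *leader*, first updates alone for some slots. The two members then alternate for some slots, beginning with the *follower*. They exchange roles at the pair's next activation.

Call an activation *good* if the leader switches at least once while alone, and the pair ends with parity $z_p$ and makes no switch in its last two slots. Suppose that all earlier activations were good. Then the parities have followed the cycle of (3). So $o_p\ne z_p$, and the leader's signal differs from its action. By Step 1, it switches with probability as close to one as we wish, if it is left alone long enough.

We check that the pair's history is then balanced, and that the activation ends with credit at least 0 for the leader and at least 1 for the follower.

- In the pair's first activation, neither agent's first signal counts as a change. The leader's switch gives the follower credit at least 1.
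- In a later activation, the leader starts with credit at least 1. It loses one unit because $z_p$ has flipped. It then switches $m\ge1$ times while alone. The follower's next signal differs from its previous one only if $m$ is even, so the follower's credit rises by at least 1.
- In the rest of the alternating part, each signal change is matched by a new switch of the partner.

Step 2 therefore applies. If the alternating part is long enough, the activation is good with probability as close to one as we wish.

At each stage there are finitely many possible histories. So we can fix all lengths in advance such that the $r$th activation is the first bad one with probability at most $2^{-r-1}$. With probability at least $1/2$ all activations are good, and the parities cycle forever. This schedule has zero backlog, which contradicts our hypothesis. ∎
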